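# The Price of Patient Choice in Kidney Allocation: A Tight Three-Quarters Bound for Large Markets with Independent Private Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

How much welfare must a kidney allocation system give up because patients may decline offers? We answer this question in a sequential stochastic assignment model with finitely many patient and kidney types, no discounting, and a large market. A kidney can be offered to at most $L$ patients. Each patient privately observes her reward from an offer, drawn independently across offers, and then accepts or declines. The planner may use any history-dependent offer policy, including any penalty for refusals.

We show that a linear program describes exactly the asymptotic rewards attainable in equilibrium, and that a second linear program describes those attainable without penalties. Two sharp bounds follow. First, a penalty-free lottery gives every patient type at least $1-\rho/4\ge 3/4$ of its first-best reward in every equilibrium, where $\rho$ is the fraction of that type transplanted in the first best. For every $L$, no penalty scheme has a better worst-case guarantee. Second, if every offer is accepted with probability at most $q$, the worst-case relative loss from abolishing penalties is of exact order $q\log(1/q)$.

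*Subject classifications:* health care: kidney allocation; games: incentive compatibility, private information; dynamic programming: sequential assignment, optimal stopping.

## 1. Introduction

A transplant candidate who declines a kidney is betting on a better one. She does not bear the whole cost of the bet, because the kidney survives only a few refusals and her later offers could have gone to someone else. A planner cannot withdraw the right to decline. The planner therefore needs to know how much this right costs under the best possible design, and whether refusals should be penalized.

Su and Zenios (2005) raised both questions in the sequential assignment model of Derman et al. (1972). They derived a condition under which a partition policy is never refused, and they optimized over the partitions that satisfy it. Their simulations suggest that choice can be accommodated almost for free and without explicit penalties. Their analysis assumes, however, that the planner knows every patient's reward and that a refused kidney is not offered again. They list unforeseen refusals and the reallocation of refused kidneys among the issues their model leaves open. Both matter in practice. Agarwal et al. (2021) find substantial match-specific heterogeneity in the value of kidneys, and Ashlagi et al. (2024) connect discards to the limited number of offers a kidney can survive.

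In this paper, rewards are private, refused kidneys can be reoffered, and the planner may use any offer policy. A patient's reward is drawn afresh at each offer from a distribution that depends on her type, the kidney's type, and the time the kidney has spent in storage. We study the limit in which the market grows while the set of types stays fixed. There are three results.

First, we solve the second-best problem. Every equilibrium of every policy satisfies a one-parameter family of linear inequalities (Theorem 1). Conversely, the rewards of any allocation that satisfies these inequalities and the supply constraints can be approached in all equilibria of a suitable policy (Theorem 2). A slightly stronger family characterizes penalty-free policies.

Second, the worst-case cost of choice is exactly one quarter of first-best welfare (Theorem 3). The guarantee holds for all patient types simultaneously, needs no penalties, and improves as kidneys become scarcer. The matching upper bound applies to every penalty scheme and every limit on the number of offers.

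Third, we determine how much penalties can add in a given instance. They can raise welfare by a factor approaching $4/3$. When each offer is accepted with probability at most $q$, however, their largest relative benefit is of order $q\log(1/q)$ (Theorem 4).

Several earlier papers compare particular waiting list rules (Su and Zenios 2004, Bloch and Cantala 2017, Schummer 2021, Leshno 2022). Arnosti and Shi (2020) allow idiosyncratic values and show that independent lotteries are equivalent to a waiting list in which refusals cost priority. Castro et al. (2021) attain first-best throughput without penalties and with a limited number of offers, when values are common and known. Shi and Yin (2022) give conditions for eliminating organ waste. Su and Zenios (2006) and Ashlagi et al. (2025) screen persistent private types through waiting times, which is a different informational problem from ours. Agarwal et al. (2021) optimize offer rates numerically in an estimated model with private shocks. We know of no earlier characterization of all offer policies under such shocks, and of no tight bound on the resulting loss.

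The closest worst-case results concern other models. Immorlica et al. (2023) guarantee one quarter of optimal welfare in a two-sided search market. Prophet inequalities give $1-1/e$ for matching with nonstrategic recipients (Ehsani et al. 2018, Borodin et al. 2021), and the usual threshold argument yields that constant in our model when $L=1$.

Our proofs use several established ideas. We track promised utilities as in Spear and Srivastava (1987), seek a reduced form in the spirit of Border (1991), and construct policies with the theorem of Strassen (1965). Our extremal example resembles Pigou's example for the $4/3$ bound in selfish routing (Roughgarden and Tardos 2002).

Section 2 presents the model and the first-best benchmark, and §3 characterizes equilibrium outcomes. The price of choice is derived in §4 and the value of penalties in §5. Limitations are discussed in §6, and §7 concludes. Proofs are in the appendix.

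## 2. Problem Formulation and First-Best Benchmark

### 2.1. Basic Model

One kidney arrives in each of $n$ periods. Kidney types are i.i.d. on a finite set, and type $x$ has probability $P(x)>0$. There are initially $\lfloor np_i\rfloor$ candidates of type $i\in\{1,\dots,m\}$. The numbers $p_i>0$ need not sum to one.

Each kidney survives for $L$ *slots*. In slot $l$, the planner either offers it to one waiting candidate who has not yet seen it or lets the slot pass. The candidate is told $(x,l)$. If her type is $i$, she privately observes a reward $R$ with distribution $F_{ixl}$ on $[0,B]$, independent of everything that came before. If she accepts, she receives the kidney and leaves with reward $R$. Otherwise the kidney moves to the next slot, and after slot $L$ it is discarded. Candidates who are never transplanted receive zero. There is no discounting.

The planner commits to a *policy*, which selects offers as an arbitrary randomized function of the kidney types, offers, and answers observed so far. The policy also specifies what candidates are told. Each candidate maximizes her expected reward, and *equilibrium* means Bayes–Nash equilibrium. The reward structure of Su and Zenios (2005) is the case in which $L=1$ and every $F_{ixl}$ is a point mass.

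A candidate's *threshold* $v$ at an offer is the largest expected reward she can obtain after declining it. In equilibrium she accepts if $R>v$ and declines if $R<v$, almost surely.

We measure penalties by their effect on the candidate. Let $U$ be her conditional expected reward at the start of the period in which an offer is made. The *penalty* attached to the offer is $(U-v)^+$, the amount by which declining leaves her worse off than she was before the kidney arrived. The *average penalty* of an equilibrium is

$$
\Delta=\frac1n\,E\sum_{\text{offers}}(U-v)^+ .
$$

A sequence of policies and equilibria is *penalty-free* if $\Delta\to0$ as $n\to\infty$. This definition also detects implicit penalties, such as promising each candidate exactly one offer.

### 2.2. Plans

The *profile* of an offer is $e=(i,x,l,v,a)$. Here $v$ is the threshold and $a\in[\Pr(R>v),\Pr(R\ge v)]$ is the acceptance probability, with $R\sim F_{ixl}$. Write

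$$
G=E(R-v)^+,\qquad g=G+av .
$$

Thus $g$ is the expected reward generated by the offer. For fixed $(i,x,l)$, it equals the integral of the quantile function of $R$ over its top fraction $a$. It is therefore concave in $a$, and no acceptance rule with acceptance probability $a$ earns more.

A *plan* is a finite measure $\pi$ on profiles, interpreted as the expected number of offers per period. Let $\pi_i$ and $\pi_{xl}$ be its restrictions to candidate type $i$ and to the pair $(x,l)$. The plan gives type $i$ the reward $w_i(\pi)=\int g\,d\pi_i$. It is *feasible* if

$$
\int d\pi_{xl}+\sum_{l'<l}\int a\,d\pi_{xl'}\le P(x)\qquad\forall x,l, \tag{1}
$$

$$
\int a\,d\pi_i\le p_i\qquad\forall i. \tag{2}
$$

Let $\Pi^{FB}$ be the set of feasible plans, and let $W^{FB}$ be the supremum of $\sum_i w_i$ over this set.

**Proposition 1.** *Suppose the planner observes $R$ upon making an offer and dictates the answer. Then the optimal expected reward per period converges to $W^{FB}$ as $n\to\infty$.*

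This benchmark is at least as large as the one in which all offers must be accepted, because it also uses the candidates' information.

## 3. A Characterization of Patient Choice

### 3.1. Two Incentive Compatibility Conditions

For a profile $e$ and a level $y>0$, define

$$
\Phi_1(e,y)=a\min(y,v)+\min\{G,(y-v)^+\},\qquad
\Phi_0(e,y)=\begin{cases}ay,& y\le v,\\ g,& y>v.\end{cases}
$$

Consider the conditions

$$
\int\Phi_1(e,y)\,d\pi_i\le p_i\,y\qquad\forall i,\ y>0, \tag{3}
$$

$$
\int\Phi_0(e,y)\,d\pi_i\le p_i\,y\qquad\forall i,\ y>0. \tag{4}
$$

Let $\Pi^{SB}$ (second best) be the set of feasible plans that satisfy (3). Let $\Pi^{PF}$ (penalty-free) be the set of those that satisfy (4). Denote the corresponding suprema of $\sum_iw_i$ by $W^{SB}$ and $W^{PF}$. Both are values of linear programs in $\pi$. Since $\Phi_1\le\Phi_0$, we have $\Pi^{PF}\subseteq\Pi^{SB}\subseteq\Pi^{FB}$.

**Theorem 1.** *Fix any $n$, any policy, and any equilibrium. Let $nw_i$ be the total expected reward of type $i$.*

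*(i) Some $\pi\in\Pi^{SB}$ has $w_i(\pi)=w_i$ for all $i$.*

*(ii) Some $\pi'\in\Pi^{PF}$ has $w_i(\pi')\ge w_i-2\sqrt{Bp_i\Delta}$ for all $i$.*

**Theorem 2.** *Let $\pi\in\Pi^{SB}$ and $\varepsilon>0$. For all large $n$, there is a policy that has an equilibrium and under which, in every equilibrium, each type $i$ has total expected reward at least $n(w_i(\pi)-\varepsilon)$. If $\pi\in\Pi^{PF}$, the policy can be chosen so that also $\Delta\le\varepsilon$ in every equilibrium.*

Consequently, $W^{SB}$ is the limit of the best equilibrium reward per period over all policies. Likewise, $W^{PF}$ is the best limit along penalty-free sequences.

To understand (4), split the candidates according to whether their prospects ever fall to $y$ while they wait. Those whose prospects do fall receive at most $y$ on average. Without penalties, only they can have thresholds below $y$. Each of the others accepts at most one offer, which (4) counts at value $y$. The left side is therefore at most $y$ per candidate. Condition (3) is weaker because a penalty can move a candidate from above $y$ to below $y$ in a single refusal.

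For the converse, we show that these inequalities express a convex order between the promises the planner must keep and the offers available to keep them. A martingale coupling then gives each candidate a random *itinerary* of offers along which her optimal thresholds are the planned ones. In the penalty-free version, each step of the itinerary is a small chance of an offer. A candidate who declines moves on exactly as if no offer had come.

### 3.2. The Case with Discrete Rewards

**Proposition 2.** *If every $F_{ixl}$ has finite support, then $W^{SB}$ and $W^{PF}$ are values of finite linear programs whose sizes are polynomial in the total size of the supports.*

Suppose in particular that rewards are deterministic. If all type-$i$ offers are accepted and share one threshold $v$, then (4) says that $v$ is at least the mean reward of an offer times the fraction of candidates served. This is condition (18) of Su and Zenios (2005) without discounting. The planner can instead give each offer the threshold $v=R$. Then $\Phi_0=\min(y,R)$, so (4) follows from (2). Any first-order cost of choice in our model is therefore due to private information.

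### Illustrative Example

Take one type on each side, with $L=1$ and $p_1=1$. Let $R=1/\epsilon$ with small probability $\epsilon$, and let $R=1$ otherwise. The first best transplants every kidney and earns $2-\epsilon$ per period. A policy that removes anyone who refuses earns the same amount.

Without penalties, a reward of 1 is accepted only at offers with $v\le1$. At least half of the expected reward of such an offer comes from the rare outcome. Letting $y\downarrow1$ in (4) shows that these offers generate at most 1 in total. Ordinary kidneys thus contribute at most $1/2$. Rare outcomes contribute at most 1, and so $W^{PF}\le3/2$.

## 4. The Price of Patient Choice

Our main result is that no instance is worse than this example, and that penalties do not improve the worst case.

**Theorem 3.** *(i) Let $\pi\in\Pi^{FB}$, and let $\rho_i=\int a\,d\pi_i/p_i$ be the fraction of type $i$ that it transplants. There is $\pi'\in\Pi^{PF}$ such that*

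$$
w_i(\pi')\ge\Big(1-\frac{\rho_i}{4}\Big)w_i(\pi)\qquad\forall i. \tag{5}
$$

*In particular, $W^{PF}\ge\frac34W^{FB}$.*

*(ii) Fix $L\ge1$, $\rho\in(0,1]$, and $\varepsilon>0$. There is an instance with one candidate type and one kidney type in which no feasible plan gives a positive reward to more than a fraction $\rho$ of the candidates, and*

$$
W^{SB}\le\Big(1-\frac\rho4+\varepsilon\Big)W^{FB}.
$$

*Hence, for every $L$, the infimum over instances of each of $W^{PF}/W^{FB}$ and $W^{SB}/W^{FB}$ is $3/4$.*

The proof of (i) divides the candidates among the kidney types and slots in proportion to the planned transplants. Within each group it imitates a Poisson stream of offers that lasts for a fixed time. Let $Y$ be a reward that the original plan would accept, and let $H(v)=E(Y-v)^+$. Facing a unit-rate stream of such rewards, a candidate lowers her threshold at speed $H(v)$, as in Albright (1974). Giving her expected reward $u$ in this way consumes

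$$
c(u)=H(u)\int_0^u\frac{dv}{H(v)^2} \tag{6}
$$

of these offers on average. A sharp bound on (6) gives (5).

For (ii), we dilute the illustrative example so that most offers are worthless to the candidate. The planner then cannot punish a strategic refusal without punishing many innocent ones.

Because (5) holds type by type and for every feasible plan, it also applies to equity objectives such as maximizing the smallest average reward of any type. It also quantifies the role of scarcity. If at most half of each type is transplanted, every type keeps at least $7/8$ of its planned reward.

## 5. Implications for Penalties

By Theorem 3, penalties raise welfare by a factor of at most $4/3$, and the illustrative example approaches this factor. In that example the optimal policy has every offer accepted. Organ offers are in fact often declined; Anagnostides et al. (2026) report acceptance rates below one percent for hearts. The next result treats the case in which every offer is unlikely to be accepted.

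**Theorem 4.** *Let $0<q\le1/2$.*

*(i) Suppose $\pi\in\Pi^{SB}$ uses only profiles with $a\le q$. Then there is $\pi'\in\Pi^{PF}$ such that*

$$
w_i(\pi')\ge\big(1-q\,(2\lceil\log_2(1/q)\rceil+1)\big)\,w_i(\pi)\qquad\forall i.
$$

*(ii) There is an absolute constant $c_0>0$ with the following property. For all sufficiently small $q$, some instance with $L=1$ and $\Pr(R>0)\le q$ for every offer has*

$$
W^{PF}\le\big(1-c_0\,q\log(1/q)\big)W^{SB}.
$$

A penalty lets a candidate's value drop by $G$ in one step. To make room for such drops without penalties, the proof raises the thresholds of at most two offers per candidate at each dyadic scale of $G$. Each raised offer forfeits a transplant with probability at most $q$, and only about $\log_2(1/q)$ scales matter. Part (ii) shows that the losses at different scales can accumulate.

## 6. Extensions and Limitations

The reward guarantee of Theorem 2 survives mild impatience. In the policy we construct, a candidate completes her itinerary within $O(\sqrt n\log^2n)$ periods with high probability. If candidates use a discount factor $\delta_n$ with $(1-\delta_n)\sqrt n\log^2n\to0$, their thresholds change by $o(1)$, and the same proof bounds the undiscounted rewards. We do not claim the upper bounds under discounting, since delay then gives the planner another instrument.

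Three restrictions should be kept in mind. First, private information is independent across offers. Persistent private traits create a screening problem that we do not treat. Second, the results are asymptotic with a fixed set of types, so they do not cover markets in which nearly every candidate is unique. Third, an accepted offer always leads to a transplant. The upper bounds do not cover mechanisms that collect a report of $R$ and then decide at random whether the candidate receives the kidney.

Our policies also depart from first-come-first-transplanted priority. Under the penalty-free policy a candidate's prospects can worsen and her eligibility can expire, although these events are driven by a lottery that ignores her refusals.

## 7. Concluding Remarks

In a large market with independent private rewards, the constraints imposed by patient choice reduce to one linear inequality for each patient type and reward level. These inequalities show that a well-designed system loses at most a quarter of first-best welfare, and that this loss is sometimes unavoidable. They also make precise the view of Su and Zenios (2005) that explicit penalties are dispensable. Penalties do not improve the worst-case guarantee, and they add little when each offer is rarely accepted.

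## Appendix. Main Proofs

### Preliminaries

For $\eta\in(0,1]$, define

$$
\Phi_\eta(g,a,v,y)=\min\Big\{g,\ a\min(y,v)+\frac{(y-v)^+}{\eta}\Big\},
$$

and let $\Phi_0$ be the limit as $\eta\downarrow0$. On profiles, this agrees with the definitions in §3, and $\Phi_1\le\Phi_\eta\le\Phi_0\le g$.

The function $\Phi_\eta$ is nondecreasing in $g$, $a$, and $y$, and it is concave in $(g,a)$. The second term of the minimum equals $ay+(1/\eta-a)(y-v)^+$. Hence

$$
\Phi_\eta(g,a,v',y)\le\Phi_\eta(g,a,v,\lambda y)\qquad\text{whenever }\lambda\ge1,\ v'\ge v/\lambda . \tag{7}
$$

Checking the cases $y\le v$ and $y>v$ gives, for every profile and every $\eta>0$,

$$
\eta\,\Phi_\eta(e,y)=\min(y,v+\eta G)-(1-\eta a)\min(y,v). \tag{8}
$$

In particular, $\Phi_1(e,y)=g$ when $y\ge v+G$.

To *raise* a profile to $t>v$ is to replace it by the profile with the same $(i,x,l)$, threshold $t$, and acceptance probability $a'=\Pr(R>t)$. This preserves feasibility, does not increase $\Phi_\eta$, and loses reward at most $t(a-a')$.

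To *merge* a plan is to replace all its profiles with the same $(i,x,l)$ by one profile with their total mass and their mean acceptance probability. This preserves the left sides of (1) and (2). By concavity, it does not lower any $w_i$.

**Lemma 1.** *Suppose a feasible plan satisfies $\int\Phi_0(e,y)\,d\pi_i\le p_iy+d_i$ for all $i$ and $y>0$, where $d_i\ge0$. Then some $\pi'\in\Pi^{PF}$ has $w_i(\pi')\ge w_i(\pi)-d_i$ for all $i$.*

*Proof.* If $w_i(\pi)\le d_i$, delete all type-$i$ offers. Otherwise, delete those with $v<t$ and a fraction of those with $v=t$, choosing $t$ and the fraction so that the deleted reward is $d_i$. For $y>t$, every deleted offer had $\Phi_0=g$, so the integral falls by $d_i$. For $y\le t$, every remaining offer has $\Phi_0=ay$, and (4) follows from (2). □

### Proof of Proposition 1

Under any policy, assign to each offer a profile with the same conditional acceptance probability. Its conditional expected reward is at most $g$. The expected number of offers of each profile, divided by $n$, defines a plan. This plan satisfies (1), because a kidney cannot be both accepted before slot $l$ and offered in slot $l$. It satisfies (2) because each candidate receives at most one kidney. This proves the upper bound.

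Conversely, merge a feasible plan and multiply it by $1-\varepsilon$. When a type-$x$ kidney reaches slot $l$, use each profile $e$ belonging to $(x,l)$ with probability

$$
\pi_e\Big/\Big(P(x)-\sum_{l'<l}\int a\,d\pi_{xl'}\Big).
$$

These probabilities sum to at most one by (1). With unlimited candidates, periods are i.i.d. and profile $e$ is used at rate $\pi_e$. By the law of large numbers, at most $(1-\varepsilon/2)np_i$ candidates of each type $i$ are transplanted, with probability tending to one. The candidate limits therefore cost $o(n)$. Let $\varepsilon\downarrow0$. □

### Proof of Theorem 1

**(i)** Let $\pi$ be the expected counting measure of the equilibrium profiles, divided by $n$. It is feasible as in Proposition 1, and $w_i(\pi)=w_i$.

Fix a candidate, and let $N$ be the number of offers she receives. On $\{N\ge k\}$, let $\mathcal H_k$ be her information at her $k$th offer, just before she sees its reward. That reward is independent of the past and has no effect once declined. Her threshold $v_k$ is therefore determined by $\mathcal H_k$. So is the profile $e_k$, where $a_k$ is her acceptance probability given $\mathcal H_k$.

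Her strategy is optimal at almost every history that she reaches. Her expected reward given $\mathcal H_k$ is thus $u_k=E\max(R,v_k)=v_k+G_k$. Set $u_k=0$ on $\{N<k\}$. Given $\mathcal H_k$ and a refusal, the mean of $u_{k+1}$ is $v_k$. Jensen's inequality gives

$$
E[\min(y,u_{k+1})\mid\mathcal H_k]\le(1-a_k)\min(y,v_k).
$$

By (8) with $\eta=1$,

$$
E[\Phi_1(e_k,y);\,N\ge k]\le E\min(y,u_k)-E\min(y,u_{k+1}).
$$

The sum over $k$ is at most $y$. Summing over the type-$i$ candidates proves (3).

**(ii)** Fix $\varepsilon>0$, and call an offer *mild* if $U\le v+\varepsilon$. This event is determined before the reward is seen. The expected number of other offers is at most $n\Delta/\varepsilon$. Hence the plan $\pi^\circ$ formed by the mild offers is feasible and has $w_i(\pi^\circ)\ge w_i-B\Delta/\varepsilon$.

Fix a candidate and $y>0$. Let $\sigma$ be the first period at whose start she is waiting and her conditional expected reward $U_\sigma$ is at most $y+\varepsilon$. Put $\sigma=\infty$ if there is no such period.

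A mild offer before $\sigma$ has $v>y$, and so $\Phi_0=ay$. Accepting it implies $\sigma=\infty$. These offers therefore contribute at most $y\Pr(\sigma=\infty)$ in expectation. Offers from period $\sigma$ onward have $\Phi_0\le g$. They contribute at most

$$
E[U_\sigma;\,\sigma<\infty]\le(y+\varepsilon)\Pr(\sigma<\infty).
$$

Thus $\int\Phi_0(e,y)\,d\pi_i^\circ\le p_i(y+\varepsilon)$. After applying Lemma 1, the total loss is at most $p_i\varepsilon+B\Delta/\varepsilon$. Choose $\varepsilon=\sqrt{B\Delta/p_i}$ separately for each type. If $\Delta=0$, almost all offers are mild with $\varepsilon=0$, and there is no loss. □

### Proof of Theorem 2

Take $\eta=1$ for the first assertion. For the second, take $\eta\in(0,1]$ with $LB\eta<\varepsilon$. In either case,

$$
\int\Phi_\eta(e,y)\,d\pi_i\le p_iy\qquad\forall i,\ y>0. \tag{9}
$$

**Step 1. A finite plan with slack.** Fix $\lambda>1$ and a grid $0<t_0<\dots<t_r$ such that $t_r>B$, $t_{k+1}\le\lambda t_k$, and no grid point is an atom of any $F_{ixl}$. Raise all thresholds below $t_0$ to $t_0$. By (2), this costs type $i$ at most $t_0p_i$.

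Next, replace each profile with $v\in[t_k,t_{k+1})$ by a mixture of the profiles with thresholds $t_k$ and $t_{k+1}$, keeping the mean acceptance probability equal to $a$. Between these two profiles, $g$ is a concave function of $a$ with slopes in $[t_k,t_{k+1}]$. The mean reward of the mixture therefore lies in $[g/\lambda,g]$. By (7), concavity, and monotonicity, the mean of $\Phi_\eta(\cdot,y)$ under the mixture is at most $\Phi_\eta(e,\lambda y)$.

Finally, divide the plan by $\lambda$ and delete the profiles with $a=0$. The new plan has finite support, and its thresholds are non-atoms in $(0,B)$. It satisfies (2) and (9), and it satisfies (1) with right side $P(x)/\lambda$. Its rewards are at least $(w_i(\pi)-t_0p_i)/\lambda^2$. Since $t_0$ and $\lambda-1$ can be arbitrarily small, it suffices to implement this plan, which we again call $\pi$.

**Step 2. Itineraries.** We use the following case of the theorem of Strassen (1965).

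> *Let $\alpha$ and $\beta$ be finitely supported measures on $[0,\infty)$ with equal masses and equal first moments. Suppose $\int\min(y,z)\,\beta(dz)\le\int\min(y,z)\,\alpha(dz)$ for all $y>0$. Then some probability kernel $Q$ carries $\alpha$ to $\beta$, and $Q(z,\cdot)$ has mean $z$ for every atom $z$ of $\alpha$.*

Fix a type $i$, and let $e$ range over its profiles. Put

$$
\nu_e=\frac{\pi_e}{\eta},\qquad u_e=v_e+\eta G_e,\qquad s_e=1-\eta a_e,\qquad \bar u=\frac{w_i(\pi)}{p_i}.
$$

Writing $[z]$ for a unit mass at $z$, define

$$
\alpha=p_i[\bar u]+\sum_e\nu_es_e[v_e],\qquad
\beta=\Big(p_i-\sum_e\pi_ea_e\Big)[0]+\sum_e\nu_e[u_e].
$$

The masses are equal. The first moments are equal because $u_e-s_ev_e=\eta g_e$. By (8), (9), and $\Phi_\eta\le g$,

$$
\sum_e\nu_e\{\min(y,u_e)-s_e\min(y,v_e)\}=\sum_e\pi_e\Phi_\eta(e,y)\le p_i\min(y,\bar u).
$$

Strassen's theorem therefore applies. Label the atom of $\beta$ at zero "exit," with $u_{\rm exit}=0$, and split coincident atoms proportionally. We obtain distributions $Q_0$ and $Q_e$ on the profiles and the exit such that, for all profiles $e$ and $e'$,

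$$
\sum_{f}Q_e(f)u_{f}=v_e,\qquad p_iQ_0(e')+\sum_e\nu_es_eQ_e(e')=\nu_{e'}. \tag{10}
$$

An itinerary is a Markov chain with initial law $Q_0$ and transitions $Q_e$, stopped at the exit. A *step* in state $e=(i,x,l,v,a)$ is a coin toss with success probability $\eta$. On success, the candidate is offered a type-$x$ kidney in slot $l$. Unless she accepts, the chain then makes a transition.

In the *reference run*, she accepts exactly when $R>v_e$. Let $\bar s<1$ be the largest $s_e$ over all types. The run lasts more than $k$ steps with probability at most $\bar s^k$. Its expected numbers of visits, multiplied by $p_i$, solve the second system in (10). That system has a unique solution because $\bar s<1$. The reference run therefore contains $\pi_e/p_i$ offers of profile $e$ in expectation, and its expected reward is $\bar u$.

Let $C_e^r$ be the candidate's optimal expected reward on leaving state $e$ with at most $r$ further steps. Put $T_e(z)=z+\eta E(R-z)^+$. Then

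$$
C_e^0=0,\qquad C_e^r=\sum_{f\ne\rm exit}Q_e(f)\,T_{f}(C_{f}^{r-1}).
$$

The function $T_e$ is nondecreasing and convex, with value $u_e$ and slope $s_e$ at $v_e$. Induction using (10) gives

$$
v_e-B\bar s^{\,r}\le C_e^r\le v_e. \tag{11}
$$

**Step 3. The policy.** Let $b=\lfloor\sqrt n\rfloor$ and $M=\lceil\log n\rceil$. Divide time into blocks of $b$ periods. Just before each block that starts by period $n-n^{3/4}$, admit $\lfloor bp_i\rfloor$ new candidates of each type, in a fixed order. Each begins an independent itinerary, truncated after $2M$ steps. She is *active* until she accepts or the itinerary ends.

An active candidate takes at most one step per block. When a type-$x$ kidney is available in slot $l$, the planner goes through the active candidates whose state specifies $(x,l)$ and who have not yet stepped in this block. Their coins are tossed in a fixed order until one succeeds or the list is exhausted. The successful candidate, if any, receives the offer.

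A candidate who is not reached during a block keeps her state, and the block is said to *fail*. Admissions stop permanently after the first failure.

Everything except rewards is public, and each random choice is revealed when it is made. The public history tree is finite and past rewards do not affect future payoffs, so backward induction gives an equilibrium.

**Step 4. Equilibrium thresholds.** Until the first failure, each candidate is active for at most $2M$ blocks. At most $O(M^2b)$ steps are therefore outstanding at any time, whatever the candidates do.

Call a block *typical* if it contains at least $bP(x)/2$ kidneys of each type $x$. If a candidate waiting for $(x,l)$ is not reached in a block, then every type-$x$ kidney in that block was either offered in slot $l$ or accepted earlier. Hence, in a typical block, either every active candidate steps or at least $b\min_xP(x)/2$ steps are taken. Once admissions stop, $O(M^2)$ typical blocks complete all itineraries.

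Let $n'=n-n^{3/4}/2$. More than $n^{1/4}/3$ complete blocks follow period $n'$ when $n$ is large. By the Chernoff bound, all of them are typical with probability $1-\gamma_n$, where $\gamma_n\to0$. Thus, after any history up to $n'$ and under any strategies, the horizon interrupts an itinerary with probability at most $\gamma_n$.

A candidate's future states, coins, and rewards are fresh draws. Other candidates affect only the timing of her steps and whether she is interrupted. Her threshold at step $k$ in state $e$ is therefore at most $C_e^{2M-k}\le v_e$. Up to period $n'$, it is also at least $C_e^{2M-k}-B\gamma_n$. By (11), for $k\le M$ and up to period $n'$, the threshold lies in

$$
[v_e-\epsilon_n,\ v_e],\qquad\text{where }\epsilon_n=B(\bar s^M+\gamma_n)\to0. \tag{12}
$$

**Step 5. Failure is unlikely.** Fix any equilibrium. For the analysis, sample each candidate's states, coins, and rewards in advance, and reveal them only when used. Her thresholds never exceed $v_e$, so her actual run is almost surely an initial segment of her reference run.

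Fix a block $j$ and a pair $(x,l)$. For $1\le k\le2M$, consider step $k$ of the reference runs of the candidates scheduled for admission in block $j-k+1$. Let $Z$ count those steps that contain an offer of a type-$x$ kidney satisfying one of the following:

- the offer is in slot $l$;
- the offer is in an earlier slot, and either $R\ge v_e-\epsilon_n$ or $k>M$.

Each candidate contributes at most one term, so $Z$ is a sum of independent indicators. The thresholds $v_e$ are not atoms, and a reference run has $o(1)$ expected steps after step $M$. Steps 1 and 2 therefore give

$$
EZ\le b\,\{P(x)/\lambda+o(1)\}.
$$

Suppose that $j$ is the first failed block and that a candidate waiting for $(x,l)$ is not reached. For large $n$ this block ends before $n'$, so (12) applies. By the observation in Step 4, the number of type-$x$ kidneys in the block is then at most $Z$. That number is binomial with mean $bP(x)$. Chernoff bounds for the two counts show that this event has probability $e^{-\Omega(b)}$. A union bound over $j$, $x$, and $l$ shows that the probability of any failure is $o(1)$, uniformly over equilibria.

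**Step 6. Rewards and penalties.** With probability $1-o(1)$, a candidate's reference run ends within $M$ steps and contains no reward in the corresponding interval (12). If this happens and no block fails, her actual reward equals her reference reward. Rewards are bounded, and $(1-o(1))np_i$ candidates of type $i$ are scheduled for admission. Their total expected reward is therefore at least $nw_i(\pi)-o(n)$.

Finally, consider an offer at step $k$ in state $e$, made by period $n'$. The state was known at the start of the period, so

$$
U\le T_e(C_e^{2M-k})\le C_e^{2M-k}+\eta B .
$$

By Step 4, the penalty is at most $B(\eta+\gamma_n)$. There are at most $Ln$ offers, and only $o(n)$ of them come after $n'$. Hence $\Delta\le LB\eta+o(1)$. □

### Proof of Proposition 2

Call a profile *basic* if $v$ is a support point of its distribution and $a=\Pr(R\ge v)$. Every profile has the same $(g,a)$ as a mixture of basic profiles with thresholds at least $v$, possibly together with making no offer. By (7) and concavity, this replacement does not increase the left sides of (1)–(4). Basic profiles therefore suffice.

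The left side of (3) is then continuous and piecewise linear in $y$. It vanishes at zero and is eventually constant. It suffices to check (3) at the breakpoints $v_e$ and $v_e+G_e$. Between consecutive thresholds, the left side of (4) is linear, with slope at most $p_i$ by (2). It suffices to check (4) in the limits $y\downarrow v_e$. □

### Proof of Theorem 3

**Lemma 2.** *Let $Y\ge0$ have mean $\mu>0$, and let $H(v)=E(Y-v)^+$. If $\rho\in(0,1]$ and $u=\rho(1-\rho/4)\mu$, then $H(u)>0$ and the quantity (6) satisfies $c(u)\le\rho$.*

*Proof.* By scaling, assume $\mu=1$. Since $H(v)\ge1-v$, the number $\kappa=1-H(u)$ lies in $[0,u]$, and $u<1$. On $[0,u]$ we have $H(v)\ge\max(1-v,1-\kappa)$. Therefore

$$
c(u)\le(1-\kappa)\left\{\int_0^\kappa\frac{dv}{(1-v)^2}+\frac{u-\kappa}{(1-\kappa)^2}\right\}
=\kappa+\frac{u-\kappa}{1-\kappa}
=\rho-\frac{(\kappa-\rho/2)^2}{1-\kappa}\le\rho.\qquad\square
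$$

**(i)** Merge $\pi$ and delete the profiles with zero reward, keeping the original values of $\rho_i$. Consider a remaining profile of type $i$ with mass $z$, threshold $\theta$, and acceptance probability $q$. Let $Y\ge\theta$ be its reward conditional on acceptance. Define $\mu$, $H$, and $u$ as in Lemma 2, with $\rho=\rho_i$. Put $N=zq/\rho_i$. The numbers $N$ belonging to type $i$ sum to at most $p_i$.

For $v\in[0,u]$, define a profile $e(v)$ with the same $(i,x,l)$. If $v<\theta$, it is the original profile. If $v\ge\theta$, it has threshold $v$ and acceptance probability $\Pr(R>v)$. Write $A(v)=\Pr(Y>v)$. In both cases, $e(v)$ has threshold at least $v$, acceptance probability $qA(v)$, and reward $q\{H(v)+vA(v)\}$.

Replace the original profile by the profiles $e(v)$, weighted by

$$
\frac Nq\,\frac{H(u)}{H(v)^2}\,dv,\qquad 0\le v\le u .
$$

Their total mass is $Nc(u)/q$, which is at most $z$ by Lemma 2. Each has acceptance probability at most $q$. The replacement therefore preserves (1) and (2).

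The function $H$ is absolutely continuous, with $H'=-A$ almost everywhere. Hence

$$
\Big(\frac1H\Big)'=\frac A{H^2},\qquad \Big(\frac vH\Big)'=\frac{H+vA}{H^2}.
$$

The second identity shows that the new reward is $Nu=(1-\rho_i/4)\,zq\mu$. The original reward was $zq\mu$, so (5) holds.

It remains to verify (4). For $y\le u$, the contribution of the new profiles is at most

$$
NH(u)\left\{\int_0^y\frac{H+vA}{H^2}\,dv+y\int_y^u\frac A{H^2}\,dv\right\}
=NH(u)\left\{\frac y{H(y)}+\frac y{H(u)}-\frac y{H(y)}\right\}=Ny .
$$

For $y>u$, it is at most their total reward $Nu\le Ny$. Summing over the profiles of type $i$ gives (4).

**(ii)** Put $h=2/\rho-1\ge1$, and let $q>0$ be small. In every slot, let

$$
R=\begin{cases}1&\text{with probability }q,\\ h/q&\text{with probability }q^2,\\ 0&\text{otherwise.}\end{cases}
$$

Set $p=Lq(1+q)/\rho$. A feasible plan has total mass at most $L$, so it gives positive rewards to at most a fraction $\rho$ of the candidates.

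The plan that places mass $1-2Lq$ in each slot and accepts exactly the positive rewards is feasible. Thus

$$
W^{FB}\ge Lq(1-2Lq)(1+h).
$$

Now let $\pi\in\Pi^{SB}$. Let $\alpha_e\le q$ be the probability that an offer with profile $e$ ends in a transplant of reward 1. Every profile has $g_e\le\alpha_e+qh$. If $\alpha_e>0$, then $v_e\le1$, and so

$$
g_e=\alpha_e+qh\ge(1+h)\alpha_e,\qquad v_e+G_e=E\max(R,v_e)\le1+qh .
$$

Such a profile has $\Phi_1(e,1+qh)=g_e$. Condition (3) therefore gives $(1+h)\int\alpha_e\,d\pi\le p(1+qh)$. Since $1+h=2/\rho$,

$$
W^{SB}\le Lq\left\{h+\tfrac12(1+q)(1+qh)\right\}.
$$

As $q\downarrow0$, the ratio of the two bounds tends to $(h+\frac12)/(h+1)=1-\rho/4$. □

### Proof of Theorem 4

**(i)** We treat each type separately and drop its index. Assume $w=w(\pi)>0$. Put

$$
\bar u=w/p,\qquad J=\lceil\log_2(1/q)\rceil,\qquad s_k=2^{-k}\bar u .
$$

Group the offers with $v<\bar u$ as follows. Group 0 has $G>s_1$. For $1\le k<J$, group $k$ has $s_{k+1}<G\le s_k$. Offers with $G\le s_J$ belong to no group.

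In each group, select offers in increasing order of $v$, splitting an atom if necessary, until mass $2p$ is selected or the group is exhausted. Group 0 is exhausted because $\int G\,d\pi\le p\bar u$. Let $S$ denote the selected offers, whose mass is at most $2pJ$. Raise them to $\bar u$, and write $a'$ for their new acceptance probabilities. We claim that the resulting plan satisfies the hypothesis of Lemma 1 with

$$
d=ps_J+\bar u\int_Sa'\,d\pi .
$$

For $y\ge\bar u$, the integral of $\Phi_0$ is at most $w\le py$. Now let $y<\bar u$. The raised offers contribute at most $\bar u\int_Sa'\,d\pi$.

Let $k$ be the smallest index of a group that contains a positive mass of unselected offers with $v<y$. Put $k=J$ if there is no such group. Then $k\ge1$, and almost every unselected offer with $v<y$ has $G\le s_k$. Such an offer has $\Phi_0(e,y)=g=\Phi_1(e,y+s_k)$. An offer with $v\ge y$ has $\Phi_0(e,y)=\Phi_1(e,y)\le\Phi_1(e,y+s_k)$. Applying (3) to the original plan, we find that the unselected offers contribute at most

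$$
p(y+s_k)-\int_S\Phi_1(e,y+s_k)\,d\pi . \tag{13}
$$

If $k=J$, this is at most $py+ps_J$. If $k<J$, the selected offers in group $k$ have mass $2p$ and thresholds below $y$. Each has $\Phi_1(e,y+s_k)=g>s_k/2$, so (13) is at most $py$. This proves the claim.

Raising the offers and applying Lemma 1 together lose at most

$$
\bar u\int_S(a-a')\,d\pi+d=\bar u\int_Sa\,d\pi+ps_J\le(2J+1)\,q\,w .
$$

**(ii)** The constraints are homogeneous in $(\pi,P,p)$. We may therefore take $p=1$ and leave the kidney supplies unnormalized. Let $q\le1/4$, and put

$$
J=\lfloor\log_4(1/q)\rfloor,\qquad G_k=\frac{4^kq}{2},\qquad v_k=1+\sum_{1\le j<k}G_j\qquad(1\le k\le J).
$$

Then $v_k-1\le G_k/3$ and $\sum_kG_k\le2/3$. There is one candidate type, and there are $J+1$ kidney types:

- Type 0 has supply $(1-qJ)/q$. Its reward is 1 with probability $q$ and zero otherwise.
- Type $k\ge1$ has supply 1. Its reward is $v_k$ with probability $q/2$, is $v_k+4^k$ with probability $q/2$, and is zero otherwise.

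Let $\pi^*$ offer every kidney and accept every positive reward, with threshold 1 for type 0 and $v_k$ for type $k$. It transplants mass exactly 1 and collects all available reward. Its reward is therefore $W^{FB}$, and $W^{FB}\le2$.

For $y\le1$, the left side of (3) under $\pi^*$ equals $y$. The intervals $[v_k,v_k+G_k]$ are consecutive and start at 1. For $y>1$, the left side is therefore at most

$$
1+q\sum_k(v_k-1)+(y-1)\le(1+q)y .
$$

Thus $\pi^*/(1+q)\in\Pi^{SB}$, and $W^{SB}\ge W^{FB}-2q$.

Now let $\pi\in\Pi^{PF}$, and put $D=W^{FB}-w(\pi)$. We may assume that zero rewards are declined, because this leaves $g$ unchanged and does not increase any constraint. Each positive reward is at least 1, so $\pi$ transplants mass at least $1-D$.

Let $t_k\le1$ be the mass of type-$k$ offers with threshold at most $v_k$. The reward $v_k$ can be accepted only at these offers. Hence

$$
D\ge\frac q2\sum_{k=1}^J(1-t_k). \tag{14}
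$$

For $y>v_k$, every offer has $\Phi_0(e,y)\ge a$, and the offers counted by $t_k$ have $\Phi_0(e,y)=g\ge a+G_k$. Letting $y\downarrow v_k$ in (4) gives $1-D+t_kG_k\le v_k$, and so

$$
t_k\le\frac13+\frac D{G_k}.
$$

Suppose $D\le qJ/12$. For $k\ge J/2$, we then have $D/G_k\le J/(6\cdot4^k)\le1/3$, and hence $t_k\le2/3$. There are more than $J/2$ such indices, so (14) gives $D>qJ/12$, a contradiction. Therefore

$$
W^{SB}-W^{PF}\ge q\,(J/12-2).
$$

Since $W^{SB}\le2$, the assertion follows for all sufficiently small $q$. □

## References

Agarwal, N., I. Ashlagi, M. A. Rees, P. Somaini, D. Waldinger. 2021. Equilibrium allocations under alternative waitlist designs: Evidence from deceased donor kidneys. *Econometrica* **89** 37–76.

Albright, S. C. 1974. Optimal sequential assignments with random arrival times. *Management Sci.* **21** 60–67.

Anagnostides, I., I. Zilberstein, Z. W. Sollie, A. Kilic, T. Sandholm. 2026. Position: Machine learning for heart transplant allocation policy optimization should account for incentives. arXiv:2602.04990.

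Arnosti, N., P. Shi. 2020. Design of lotteries and wait-lists for affordable housing allocation. *Management Sci.* **66** 2291–2307.

Ashlagi, I., R. Jagadeesan, P. Qian. 2024. Congested waiting lists and organ allocation. Working paper.

Ashlagi, I., F. Monachou, A. Nikzad. 2025. Optimal allocation via waitlists: Simplicity through information design. *Rev. Econom. Stud.* **92**.

Bloch, F., D. Cantala. 2017. Dynamic assignment of objects to queuing agents. *Amer. Econom. J. Microeconom.* **9** 88–122.

Border, K. C. 1991. Implementation of reduced form auctions: A geometric approach. *Econometrica* **59** 1175–1187.

Borodin, A., C. MacRury, A. Rakheja. 2021. Prophet matching meets probing with commitment. arXiv:2102.04325.

Castro, F., H. Ma, H. Nazerzadeh, C. Yan. 2021. Randomized FIFO mechanisms. arXiv:2111.10706.

Derman, C., G. J. Lieberman, S. M. Ross. 1972. A sequential stochastic assignment problem. *Management Sci.* **18** 349–355.

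Ehsani, S., M. Hajiaghayi, T. Kesselheim, S. Singla. 2018. Prophet secretary for combinatorial auctions and matroids. *Proc. 29th ACM-SIAM Sympos. Discrete Algorithms*.

Immorlica, N., B. Lucier, V. Manshadi, A. Wei. 2023. Designing approximately optimal search on matching platforms. *Management Sci.* **69**.

Leshno, J. D. 2022. Dynamic matching in overloaded waiting lists. *Amer. Econom. Rev.* **112** 3876–3910.

Roughgarden, T., É. Tardos. 2002. How bad is selfish routing? *J. ACM* **49** 236–259.

Schummer, J. 2021. Influencing waiting lists. *J. Econom. Theory* **195**.

Shi, P., J. Yin. 2022. Eliminating waste in cadaveric organ allocation. Working paper.

Spear, S. E., S. Srivastava. 1987. On repeated moral hazard with discounting. *Rev. Econom. Stud.* **54** 599–617.

Strassen, V. 1965. The existence of probability measures with given marginals. *Ann. Math. Statist.* **36** 423–439.

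Su, X., S. A. Zenios. 2004. Patient choice in kidney allocation: The role of the queueing discipline. *Manufacturing Service Oper. Management* **6** 280–301.

Su, X., S. A. Zenios. 2005. Patient choice in kidney allocation: A sequential stochastic assignment model. *Oper. Res.* **53** 443–455.

Su, X., S. A. Zenios. 2006. Recipient choice can address the efficiency-equity trade-off in kidney transplantation: A mechanism design model. *Management Sci.* **52** 1647–1660.
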